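# Six Principles for Constraints as Data, and the Best Robust Rule That Obeys Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger proposed to treat linear constraints on a probability distribution as a random sample, and left open which rule for selecting a distribution is then the best. We answer this question for rules that can also be given a compact set of candidates and that obey six principles, among them equivariance and representation independence. These are exactly the rules that minimize a sum of terms $\varphi(R)$, where $\varphi$ is continuous and $R$ is the ratio of the positive to the negative part of a constraint.

Call a rule robust if it converges to the truth under all of Jaeger's symmetric sampling mechanisms that have bounded errors. One of our rules is robust if and only if $\varphi$ is strictly increasing and convex, and none withstands arbitrary errors. The rule $\varphi(R)=R$ converges under every symmetric mechanism under which any of these robust rules does. It is the only one with this property that is unaffected by a uniform loosening of the constraints. For independent, balanced, light-tailed bounds on odds chosen in advance, it also attains the minimax rate.

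## 1 Introduction

What we know about a distribution $p$ on a finite domain often comes as a list of linear constraints, such as bounds on conditional probabilities. The measure selection problem asks for a best guess at $p$. When the list is read as a description of knowledge, there is a classical answer: short lists of principles single out entropy maximization [Shore and Johnson, 1980; Paris and Vencovská, 1990; Csiszár, 1991].

Jaeger [2001] argued that the list should often be read as data, produced by a random mechanism that depends on $p$. He constructed an equivariant rule $\mathit{sel}_{ml}$ that converges to $p$ under a large class of symmetric mechanisms. He closed by asking for further criteria by which to judge such rules, and whether a best rule exists. He also observed that convergence says nothing about small samples.

One criterion has long been on the field's list. The answer should not depend on how finely the domain is described. Two examples show that it is not easy to have this together with convergence.

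**Example 1.1** A machine can fail through its wiring, its controller, or its mechanics, with probabilities $p_1,p_2,p_3$. Each of $k$ engineers reports that between 20% and 50% of failures are electrical, so that $0.2\le p_1+p_2\le0.5$. An electrician adds that between 80% and 90% of the electrical failures are due to wiring. The rule $\mathit{sel}_{ml}$ minimizes a sum of distances in logarithmic coordinates. Each engineer's constraint has equal coefficients for $p_1$ and $p_2$, and therefore pulls towards a point with $p_1=p_2$. As $k$ grows, the selected ratio $p_1/p_2$ tends to 1. The electrician is overruled by people who said nothing about wiring.

**Example 1.2** A natural repair is to fit the stated bounds by least squares on the log-odds scale. Take ten states and the ten reports $p_i\ge0.01$. The uniform distribution has cost $10\log^2 11\approx57.5$. The distribution $(0.91,0.01,\dots,0.01)$ has the lower cost $\log^2 1001\approx47.7$. So if $p$ is uniform and these true reports keep arriving with equal frequencies, the rule does not converge to $p$.

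In this paper we determine all rules that obey six principles, including representation independence (Section 3). We then determine which of them converge under symmetric mechanisms with bounded errors (Section 4). Among those, one is best in a sense made precise in Section 5. Write each constraint as $s_k^+\cdot p\le s_k^-\cdot p$, with nonnegative vectors $s_k^\pm$ of disjoint support. The rule is
$$
\mathit{sel}_*:\qquad\text{minimize}\quad\sum_{k}\frac{s_k^+\cdot p}{s_k^-\cdot p}. \tag{1}
$$
In Example 1.1 it gives $p_1+p_2=1/3$ and $p_1/(p_1+p_2)=6/7$ for every $k$. In Example 1.2 it gives the uniform distribution. Section 6 proves a finite sample guarantee for (1) in a model of noisy answers to fixed questions, together with a matching lower bound.

Representation independence is known to be costly when constraints are knowledge. No point-valued rule has it [Paris, 1994], and it severely limits set-valued rules [Halpern and Koller, 2004]. Jaeger [1998] makes rules representation independent at the price of obstinacy and continuity. Our rules are set-valued and keep both properties, in the forms stated below. They need not select a distribution that satisfies the sample.

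Equivariance is developed further by Jaeger [2003]. Inconsistent assessments are reconciled by minimizing a chosen discrepancy in, for example, [Lindley et al., 1979; Capotorti et al., 2009; Potyka and Thimm, 2017]. Here the discrepancy is derived.

Several ingredients are borrowed. Our combination principle is the consistency axiom of Young [1975], which Gilboa and Schmeidler [2003] connected with likelihood. Using invariance under refinement to force a functional form goes back to Čencov [1982]. Trésor et al. [2026] combine such invariances with Debreu's theorem, as we do, to derive divergences for constraints as knowledge. The role of convexity for estimating a center of symmetry on the line is known from Freedman and Diaconis [1982]. Finally, (1) is the exponential loss of boosting [Friedman et al., 2000] applied to log-odds, and for constraints that compare two single states it is a matrix balancing problem [Osborne, 1960]. We know of no earlier characterization of it as a selection rule.

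## 2 Principles for Selection Rules

A domain $D$ is a finite set of $n\ge2$ states. As in [Jaeger, 2001], all distributions are strictly positive and all constraints are proper. We write $\Delta_D$ for the set of strictly positive distributions and $u$ for the uniform one.

A *constraint* is a vector $s\in\mathbb R^D$ with at least one positive and one negative entry, read as $s\cdot p\le0$. Positive multiples are identified, so constraints carry the topology of the unit sphere. Constraints with the same sign vector form a *sector*. A *sample* $\sigma=(s_1,\dots,s_N)$ is a nonempty finite multiset of constraints, and $\sigma+\tau$ is the union of two samples.

Let $\odot$ be the componentwise product. For a positive vector $r$, put $g_r(s)=r\odot s$, and let $\bar g_r(p)$ be the distribution proportional to $(p_i/r_i)_i$. Thus $\bar g_r$ is Bayesian updating with likelihood $1/r$, and $g_r$ restates a constraint on the prior as a constraint on the posterior.

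Besides data we may have knowledge that is not open to doubt. We represent it by a set $J$ of candidates.

**Definition 2.1** A *selection rule* assigns to every domain $D$, sample $\sigma$, and nonempty compact $J\subseteq\Delta_D$ a nonempty set $\mathit{sel}(\sigma\mid J)\subseteq J$. In the absence of knowledge it selects the possibly empty set
$$
\mathit{sel}(\sigma):=\{p : p\in \mathit{sel}(\sigma\mid J)\text{ for all compact }J\ni p\}.
$$
We write $p\succeq_\sigma q$ if $p\in \mathit{sel}(\sigma\mid\{p,q\})$, with strict part $\succ_\sigma$ and symmetric part $\sim_\sigma$.

The first three principles hold for every rule that maximizes a continuous positive likelihood of independent observations.

**P1 (Obstinacy).** If $J'\subseteq J$ meets $\mathit{sel}(\sigma\mid J)$, then $\mathit{sel}(\sigma\mid J')=\mathit{sel}(\sigma\mid J)\cap J'$.

**P2 (Combination).** If $\mathit{sel}(\sigma\mid J)\cap \mathit{sel}(\tau\mid J)$ is nonempty, then it equals $\mathit{sel}(\sigma+\tau\mid J)$.

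**P3 (Continuity).** For fixed $D$ and $N$, the set of $(s_1,\dots,s_N,p,q)$ with $p\succeq_\sigma q$ is closed.

The next is Jaeger's requirement. It says that selection commutes with updating.

**P4 (Equivariance).** $\mathit{sel}(g_r\sigma\mid\bar g_rJ)=\bar g_r\,\mathit{sel}(\sigma\mid J)$.

The last two concern changes of domain. For a surjection $f:D'\to D$, let $f^*s=s\circ f$ be the constraint $s$ restated on $D'$, and let $f_*p'$ be the marginal of $p'$ on $D$.

**P5 (Representation independence).** $f_*\,\mathit{sel}(f^*\sigma\mid J')=\mathit{sel}(\sigma\mid f_*J')$.

For $D\subseteq D'$, let $\sigma^0$ be $\sigma$ extended by zeros, and let $c(p')=p'(\cdot\mid D)$. Then $\sigma^0$ states the constraints of $\sigma$ conditionally on $D$.

**P6 (Relativization).** $c\,(\mathit{sel}(\sigma^0\mid J'))=\mathit{sel}(\sigma\mid c(J'))$.

In P5 and P6 the compact set $J'\subseteq\Delta_{D'}$ is arbitrary. So data that speak only about a marginal, or only about a conditional distribution, must judge candidates by that feature alone.

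## 3 The Representation Theorem

The principles do not mention a cost function, nor any measure of how badly a constraint fails. They determine such a measure nonetheless.

**Definition 3.1** Let $s=s^+-s^-$ be split into its positive and negative parts. The *violation ratio* of $s$ at $p$ is
$$R_s(p):=\frac{s^+\cdot p}{s^-\cdot p}.$$
For continuous $\varphi:(0,\infty)\to\mathbb R$, the *ratio rule* $\mathit{sel}_\varphi$ selects the minimizers in $J$ of
$$\Phi_\sigma(p):=\sum_{k=1}^N\varphi(R_{s_k}(p)).$$

A constraint holds if and only if its ratio is at most 1. For the bound $p(A\mid B)\le z$, the ratio is the odds of $p(A\mid B)$ divided by the odds of $z$. The set $\mathit{sel}_\varphi(\sigma)$ consists of the minimizers of $\Phi_\sigma$ on all of $\Delta_D$.

**Theorem 3.2** A selection rule satisfies P1–P6 if and only if it is a ratio rule. The function $\varphi$ is unique up to a positive affine transformation.

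We use the following theorem of Debreu [1960]. Consider a continuous total preorder on a product of at least three real intervals, in which every coordinate matters. Suppose that comparisons between points that agree in some coordinates do not depend on the common values of those coordinates. Then the preorder is represented by a sum of continuous functions of the single coordinates. These functions are unique up to a common positive factor and additive constants.

*Proof of Theorem 3.2.* Ratio rules clearly satisfy P1–P3. They satisfy P4–P6 because the operations in these principles preserve violation ratios.

Conversely, assume P1–P6. By P1, if $p\in \mathit{sel}(\sigma\mid J)$ and $q\in J$, then $p\succeq_\sigma q$, and $q\succeq_\sigma p$ holds exactly when $q$ is also selected. Applied to three-element sets, this shows that $\succeq_\sigma$ is transitive. So $\succeq_\sigma$ is a total preorder, and the rule selects its best elements. It remains to represent it by $\Phi_\sigma$.

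We use two facts throughout. By P3, strict preference is an open condition. By P2, if $p\sim_\tau q$, then $\sigma+\tau$ compares $p$ and $q$ just as $\sigma$ does.

*Step 1: only the ratios matter.* In the setting of P5,
$$p'\succeq_{f^*\sigma}q'\iff f_*p'\succeq_\sigma f_*q'.$$
This is immediate if the marginals differ. Suppose they agree and $p'\succ q'$. Strict preference then holds on a product of neighborhoods of $p'$ and $q'$. Since $f_*$ is an open map, the images of these neighborhoods share two distinct points. Each of them would be strictly preferred to the other, which is impossible. The same argument applies to P6.

Now take a single constraint $s$. By P4 we can rescale its nonzero entries to $\pm1$. By P6 we can delete its zeros, and by P5 we can merge states of equal sign. This leaves the constraint $(1,-1)$ on two states, where the ratio determines the distribution. Hence one preorder on $(0,\infty)$, applied to $R_s$, describes $\succeq_s$ for every $s$.

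If this preorder ties all points, then by P2 every sample ties all distributions, and $\varphi$ is constant. Assume from now on that it does not. Put $R_\sigma=(R_{s_1},\dots,R_{s_N})$. By P2, $R_\sigma(p)=R_\sigma(q)$ implies $p\sim_\sigma q$. So $\succeq_\sigma$ induces a preorder on the range of $R_\sigma$.

*Step 2: constraints on separate states.* Let $E_N=\{1,\dots,N\}\times\{+,-\}$, and let $e_k$ be the constraint $p_{k+}\le p_{k-}$. The ratio map of $(e_1,\dots,e_N)$ is onto $(0,\infty)^N$ and has a continuous right inverse. It therefore induces a continuous total preorder $\succeq_N$ on $(0,\infty)^N$. This preorder is symmetric in the coordinates, by P5 for bijections. By P2 and P6, a coordinate in which two vectors agree can be deleted, reducing their comparison to $\succeq_{N-1}$.

Debreu's theorem thus applies for $N\ge3$. Exchanging two coordinates leaves a third unchanged, so uniqueness shows that the summands differ only by constants. Deleting coordinates and using uniqueness again shows that one function serves for all $N\ge1$. We obtain a continuous nonconstant $\varphi$, unique up to a positive affine transformation, such that
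$$x\succeq_N y\iff\sum_k\varphi(x_k)\le\sum_k\varphi(y_k).$$

*Step 3: transfer to arbitrary samples.* We show that for every sample
$$\Phi_\sigma(p)<\Phi_\sigma(q)\ \Longrightarrow\ p\succeq_\sigma q. \tag{2}$$
On the disjoint union of $D$ and $E_N$, let $\sigma^{a,b}$ consist of the constraints $(as_k,be_k)$. For $a,b>0$ these samples are images of each other under maps $g_r$. By P4 they all induce the same preorder $\succeq^*$ on ratio vectors.

Let $x,y\in(0,\infty)^N$ satisfy $\sum\varphi(x_k)<\sum\varphi(y_k)$. For small $a\ge0$, define $p^a$ by normalizing the following weights: 1 on each state of $D$, $x_k-a\|s_k^+\|_1$ on $(k,+)$, and $1-a\|s_k^-\|_1$ on $(k,-)$. The ratio vector of $\sigma^{a,1}$ at $p^a$ is exactly $x$. Define $q^a$ from $y$ in the same way. At $a=0$, Step 2 and P6 give $p^a\succ_{\sigma^{a,1}}q^a$. This persists for small $a>0$, so $x\succ^*y$.

Now let $\Phi_\sigma(p)<\Phi_\sigma(q)$. Choose $p',q'$ on the enlarged domain whose conditionals on $D$ are $p,q$. As $b\to0$, their ratio vectors under $\sigma^{1,b}$ tend to $R_\sigma(p)$ and $R_\sigma(q)$. Hence $p'\succ_{\sigma^{1,b}}q'$ for small $b>0$. Letting $b\to0$ and using P3 and P6 gives (2).

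*Step 4: ties.* Since $\varphi$ is nonconstant, there are a point $z$ and sequences $z_j,z_j'\to z$ with $\varphi(z_j)<\varphi(z_j')$. Adjoin the two states of $E_1$ to $D$, and put $\tau=\sigma^0+e_1^0$. Let $p[t]$ give $D$ probability $1/2$, have conditional $p$ on $D$, and have ratio $t$ for $e_1^0$.

If $\Phi_\sigma(p)\le\Phi_\sigma(q)$, then (2) gives $p[z_j]\succeq_\tau q[z'_j]$. In the limit $p[z]\succeq_\tau q[z]$. Since $e_1^0$ ties this pair, $p\succeq_\sigma q$.

Suppose that $\Phi_\sigma(p)<\Phi_\sigma(q)$ and also $q\succeq_\sigma p$. Then P2 gives $q[z_j]\succ_\tau p[z_j']$. For large $j$, however, $\Phi_\tau(p[z_j'])<\Phi_\tau(q[z_j])$, contradicting (2). Thus $\Phi_\sigma$ represents $\succeq_\sigma$. ∎

This proof relies on the knowledge argument $J$. For maximum likelihood rules with continuous densities, one can do without it. The densities of an invariant family in [Jaeger, 2001] satisfy $f_p(s)=f_u(s\odot p)$, so likelihood maximization has the form below with $\ell_n=-\log f_u$. We do not require that $e^{-\ell_n}$ be normalizable.

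**Theorem 3.3** For each $n\ge2$, let $\ell_n$ be a continuous, permutation invariant real function on the constraints over $n$ states. Let $M(\sigma)$ be the set of minimizers of $\sum_k\ell_n(s_k\odot p)$. Assume:

(i) $M(f^*\sigma)=f_*^{-1}(M(\sigma))$ for every surjection $f$ onto two states;

(ii) on two states, $M$ selects exactly $u$ from every *mirror pair* $\{(a,-b),(-b,a)\}$ with $a,b>0$.

Then there is a continuous $\varphi$ with $M(\sigma)=\mathit{sel}_\varphi(\sigma)$ for all $\sigma$.

*Proof.* Write $\ell_2(s)=\rho(\log R_s(u))$. By (ii), $\rho(t+h)+\rho(t-h)>2\rho(t)$ for $h\ne0$, so $\rho$ is strictly convex.

Fix $n\ge3$ and a partition of the states into nonempty sets $A,B$. Every $p$ is proportional to $e^h\mu+\nu$, with distributions $\mu$ on $A$ and $\nu$ on $B$. Put $\alpha(t)=\ell_n(e^t\mu-\nu)$ and $\beta(t)=\ell_n(e^t\nu-\mu)$. A refined mirror pair costs $\alpha(t+h)+\beta(t-h)$. By (i) and (ii), its minimizers are exactly the triples $(h,\mu,\nu)$ with $h=0$. Hence $\rho_A:=(\alpha+\beta)/2$ is strictly convex and independent of $\mu,\nu$, and
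$$\alpha(t+h)-\alpha(t)\ge\beta(t)-\beta(t-h).$$
Sum this inequality along an arithmetic progression from $t_0$ to $t_1$, and let the step tend to zero. We get $\alpha(t_1)-\alpha(t_0)\ge\beta(t_1)-\beta(t_0)$ for all $t_0,t_1$, and therefore equality. So $\alpha=\rho_A+\gamma(\mu,\nu)$ and $\beta=\rho_A-\gamma(\mu,\nu)$ for some function $\gamma$.

A two-state sample and its refinement now cost
$$\sum_i\rho(t_i+\epsilon_ih)\qquad\text{and}\qquad\sum_i\rho_A(t_i+\epsilon_ih)+\gamma(\mu,\nu)\sum_i\epsilon_i,$$
where $\epsilon_i=\pm1$. Take all $t_i$ among the points where both $\rho$ and $\rho_A$ are differentiable. Adding enough mirror pairs ensures that the first sum has a minimizer. It changes neither $\sum\epsilon_i$ nor the derivatives at $h=0$.

Applying (i) with $\sum\epsilon_i\ne0$ shows that $\gamma$ is constant. By (i) the two strictly convex sums also have the same minimizer. So $\sum\epsilon_i\rho'(t_i)$ and $\sum\epsilon_i\rho_A'(t_i)$ always have the same sign. Comparing integer combinations of two terms gives $\rho_A'=\lambda_A\rho'$ with $\lambda_A>0$.

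On every sector without zeros, $\ell_n(s)$ is thus a positive affine function of $\rho(\log R_s(u))$. Two such sectors that differ in one sign share a boundary sector on which $R_s(u)$ takes all positive values. By continuity their affine functions agree. For $n\ge3$, single sign changes connect all these sectors, and their union is dense. The claim follows with $\varphi=\rho\circ\log$. ∎

## 4 Robustness

Example 1.2 is the ratio rule with $\varphi=\log^2$. So the principles alone do not make a rule statistically sound. We now determine which functions $\varphi$ do.

**Definition 4.1** A *symmetric mechanism* is a family $(F_p)_{p\in\Delta_D}$ of distributions on constraints such that $g_r(F_p)=F_{\bar g_r(p)}$ and $F_u$ is permutation invariant. It is *full* if every sector has positive probability. Its *error* is the random variable $R=R_s(p)$ with $s\sim F_p$, whose law does not depend on $p$.

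A rule is *consistent* for the mechanism if the following holds for every $p$. Almost surely, for independent draws from $F_p$, the sets $\mathit{sel}(s_1,\dots,s_N)$ are eventually nonempty and eventually lie in any given neighborhood of $p$.

A rule is *robust* if it is consistent for all full symmetric mechanisms with bounded error, on all domains with $n\ge3$.

Mechanisms that produce only true constraints have $R\le1$. Theorem 4.2 of [Jaeger, 2001] states that $\mathit{sel}_{ml}$ is consistent for all full symmetric mechanisms with $n\ge3$, with no condition on $R$.

**Theorem 4.2** The rule $\mathit{sel}_\varphi$ is robust if and only if $\varphi$ is strictly increasing and convex. In that case it is consistent for every symmetric mechanism with $E\varphi(R)<\infty$, and for no symmetric mechanism with $ER=\infty$. These last two statements hold for all $n\ge2$ and do not require fullness.

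The convexity required is in the ratio itself. On the log-odds scale, the penalty for a violation must grow at least exponentially. In particular, the unconditional guarantee of $\mathit{sel}_{ml}$ cannot be kept.

**Corollary 4.3** No rule that satisfies P1–P6, and no rule $M$ as in Theorem 3.3, is consistent for all full symmetric mechanisms with $n\ge3$.

The proof of Theorem 4.2 needs two lemmas. The first extends Nesbitt's inequality. For $1\le m<n$ and $p$ in the closed simplex, put
$$\Gamma_m(p):=\frac m{n-m}\Big(E\frac1{p(B)}-1\Big),$$
where $B$ is a uniformly random set of $m$ states. This is a continuous function with values in $[1,\infty]$. Since $Ep(B)=m/n$, the strict form of Jensen's inequality shows that $\Gamma_m(p)>1$ unless $p=u$.

**Lemma 4.4** If $s$ has $m$ negative entries and $\pi$ is a uniformly random permutation, then $E\,R_{\pi s}(p)\ge R_s(u)\,\Gamma_m(p)$.

*Proof.* Let $B$ be the support of $\pi s^-$. Given $\pi s^-$, the numerator $\pi s^+\cdot p$ has mean $\|s^+\|_1(1-p(B))/(n-m)$. Given $B$, the denominator has mean $\|s^-\|_1\,p(B)/m$. Apply Jensen's inequality to its reciprocal, and average over $B$. ∎

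The second lemma shows what heavy tails do. It rests on a result of Kesten [1971]: if $X_1,X_2,\dots$ are positive, independent and identically distributed with infinite mean, then for every $K>0$, almost surely
$$X_{N+1}>Y_N:=K(X_1+\dots+X_N)\quad\text{infinitely often}. \tag{3}$$

For completeness, here is a proof. Let $H(x)=\Pr(X_1>x)$ and $I(x)=E\min(X_1,x)=\int_0^xH$. On the event that (3) fails, Lévy's conditional Borel–Cantelli lemma gives $\sum H(Y_N)<\infty$. The variables $W_N=\min(X_{N+1},Y_N)H(Y_N)/I(Y_N)$ lie in $[0,1]$ and have conditional means $H(Y_N)$. So they too are almost surely summable on this event. On the same event, $\log I(Y_{N+1})-\log I(Y_N)\le KW_N$ for large $N$. Since $I(Y_N)\to\infty$ almost surely, the event has probability zero.

**Lemma 4.5** Let $\varphi(x)=\psi(x^\alpha)$, where $\alpha>0$ and $\psi$ is convex on $(0,\infty)$ and strictly increasing on $(x_0,\infty)$ for some $x_0\ge0$. If a symmetric mechanism has $R^\alpha>4x_0$ almost surely and $ER^\alpha=\infty$, then $\mathit{sel}_\varphi$ is not consistent for it.

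*Proof.* Sample from $F_u$, and suppose that selected points $\hat p_N$ converge to $u$. Put $X_k=R_{s_k}(u)^\alpha$ and $x_k=R_{s_k}(\hat p_N)^\alpha$. For large $N$, every $x_k$ is within a factor 2 of $X_k$. By (3) with $K=16$, we have $x_N>4\sum_{k<N}x_k$ for infinitely many $N$.

For such an $N$, multiply $\hat p_N$ by $2^{-1/\alpha}$ on the support of $s_N^+$, and normalize. This halves $x_N$ and changes every other $x_k$ by a factor between $1/2$ and 2. All values stay above $x_0$. Let $d>0$ be the right derivative of $\psi$ at $x_N/2$. By convexity, the last term of the cost falls by at least $dx_N/2$. The other terms rise by at most $d\sum_{k<N}x_k<dx_N/4$ in total. So $\hat p_N$ was not a minimizer. ∎

*Proof of Theorem 4.2.* By equivariance we may take the true distribution to be $u$.

*Sufficiency.* Let $\varphi$ be strictly increasing and convex. Inconsistency when $ER=\infty$ is Lemma 4.5 with $\alpha=1$ and $x_0=0$. For consistency we follow the method of Wald [1949]. After adding a constant, $\varphi$ extends to a continuous map from $[0,\infty]$ to $[0,\infty]$. Assume $L:=E\varphi(R)<\infty$.

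Embed $\Delta_D$ in $[0,\infty]^{D\times D}$ through the ratios $p_j/p_i$, and let $\Omega$ be its closure, a compact metrizable space. The formulas
$$p_i=\frac1{\sum_jp_j/p_i},\qquad R_s(p)=\sum_{i:\,s_i>0}\frac{s_i}{\sum_{j:\,s_j<0}|s_j|\,p_j/p_i}$$
extend $p$ and $R_s$ continuously to $\Omega$. Only one point of $\Omega$ has $p=u$, and we call it $u$ too. Lemma 4.4 extends to $\Omega$ by continuity.

Let $m(s)$ be the number of negative entries of $s$. For $\xi\ne u$ in $\Omega$, permutation invariance and Jensen's inequality give
$$E\varphi(R_s(\xi))\ \ge\ E\varphi\big(R_s(u)\,\Gamma_{m(s)}(p(\xi))\big)\ >\ L .$$
By monotone convergence, $\xi$ has an open neighborhood $U$ with $E\inf_U\varphi(R_s)>L$.

Let $V$ be an open ball around $u$ with compact closure in $\Delta_D$. Finitely many of the sets $U$ cover $\Omega\setminus V$. By the strong law of large numbers, almost surely the infimum of the sample cost outside $V$ eventually exceeds the cost at $u$. Minimizers then exist and lie in $V$. Letting $V$ shrink along a sequence proves consistency, and hence robustness.

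*Necessity.* Let $\mathit{sel}_\varphi$ be robust. For a sign vector $\zeta$ with positive set $A$ and negative set $B$, put
$$s(\zeta,r)=r\,\mathbf 1_A/|A|-\mathbf 1_B/|B|.$$
Its ratio at $u$ is $r$. Let $Q_n$ be the uniform distribution on the sign vectors of proper constraints.

First, $\varphi$ is not constant on any open interval. Otherwise take $r$ in that interval, and draw $s(\zeta,r)$ with $\zeta\sim Q_3$. All sample costs are then constant on one fixed neighborhood of $u$, which rules out consistency.

Second, consistency for a finitely supported $F_u$ implies that $u$ minimizes $E\varphi(R_s(\cdot))$. To see this, divide the inequality $\Phi_\sigma(\hat p_N)\le\Phi_\sigma(q)$ by $N$ and pass to the limit. Apply this to $s(\zeta,r)$, where $\zeta$ is drawn from $Q_n$ with probability $\epsilon$, and otherwise is positive at one uniformly random state and negative elsewhere. Letting $\epsilon\to0$ gives
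$$\frac1n\sum_{i=1}^n\varphi\Big(r\,\frac{(n-1)q_i}{1-q_i}\Big)\ \ge\ \varphi(r)\qquad\text{for all } q\in\Delta_D .$$
Let $n$ be even and $0<a<1$. Put $q_i=(1+a)/n$ on half the states and $q_i=(1-a)/n$ on the rest. As $n\to\infty$ we obtain
$$\varphi(r(1+a))+\varphi(r(1-a))\ge2\varphi(r).$$
So the continuous function $\varphi$ is convex. The same argument with the signs of $\zeta$ reversed shows that $\tilde\varphi(x):=\varphi(1/x)$ is convex.

Finally, suppose that $\varphi$ is not strictly increasing. Being convex and nowhere locally constant, it is then strictly decreasing on some interval $(0,x_1)$. Draw $s(\zeta,R)$ with $\zeta\sim Q_3$ and an independent $R<x_1/4$ such that $E(1/R)=\infty$. This mechanism is full and symmetric, and its error is bounded. But $\mathit{sel}_\varphi(\sigma)=\mathit{sel}_{\tilde\varphi}(-\sigma)$, and Lemma 4.5 applies to $\tilde\varphi$ and the negated constraints, with $\alpha=1$ and $x_0=1/x_1$. This contradicts robustness. ∎

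## 5 The Best Rule

Let $\mathcal R$ be the class of robust rules that satisfy P1–P6. By Theorems 3.2 and 4.2, it consists of the ratio rules with strictly increasing convex $\varphi$. The rule $\mathit{sel}_*$ of (1) is the member with $\varphi(x)=x$. We compare the members of $\mathcal R$ by three criteria.

The first is the class of mechanisms for which a rule is consistent.

The second concerns the caution of our informants, which we usually do not know. Replacing $s$ by $\lambda s^+-s^-$ loosens or tightens a bound by the factor $\lambda$ on the odds scale. Call a rule *caution invariant* if doing this to all constraints, with the same $\lambda>0$, never changes $\mathit{sel}(\sigma\mid J)$.

The third is how much a rule concedes to one dissenting report. On two states, let $\sigma_m$ consist of $m\ge2$ copies of $p_1/p_2\le a$ and one copy of $p_1/p_2\ge b$, where $0<a<b$.

**Theorem 5.1**

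(a) The rule $\mathit{sel}_*$ is consistent for a symmetric mechanism if and only if $ER<\infty$. It is therefore consistent for every symmetric mechanism for which some member of $\mathcal R$ is consistent.

(b) The caution invariant members of $\mathcal R$ are those with $\varphi(x)=x^\alpha$, $\alpha\ge1$. Such a rule is consistent for a symmetric mechanism if and only if $ER^\alpha<\infty$. So $\mathit{sel}_*$ is the only one of them with the property in (a).

(c) From $\sigma_m$, the rule $\mathit{sel}_*$ selects the odds $\sqrt{ab/m}$. Every other member of $\mathcal R$ selects odds at least as large, and strictly larger for all sufficiently large $m$.

*Proof.* Part (a) follows from Theorem 4.2.

For (b), powers are clearly caution invariant. Conversely, caution invariance says that $\varphi(\lambda x)$ and $\varphi(x)$ define the same rule. By the uniqueness in Theorem 3.2, $\varphi(\lambda x)=A(\lambda)\varphi(x)+B(\lambda)$. The right derivative $d$ of $\varphi$ is positive and nondecreasing. Differentiating and eliminating $A(\lambda)$ gives $d(\lambda x)d(1)=d(\lambda)d(x)$. A positive monotone multiplicative function is a power, so $d(x)=d(1)x^{\alpha-1}$ with $\alpha\ge1$. The criterion for consistency follows from Theorem 4.2 and from Lemma 4.5 with $\psi(x)=x$. The constraints $s(\zeta,R)$ realize any law of $R$, including laws with $ER<\infty=ER^\alpha$ when $\alpha>1$.

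For (c), the cost of the odds $o$ is $m\varphi(o/a)+\varphi(b/o)$. As a function of $\log o$ it is strictly convex and tends to infinity at both ends. Put $x=\sqrt{b/(am)}$. At $o=\sqrt{ab/m}$ its right derivative with respect to $\log o$ is
$$mx\,\big(\varphi'_+(x)-\varphi'_-(mx)\big)\le0,$$
with equality exactly when $\varphi$ is affine on $[x,mx]$. These intervals increase to $(0,\infty)$ as $m\to\infty$. ∎

## 6 Small Samples

In a symmetric mechanism all coefficients of a constraint depend on $p$. Elicitation often works differently: we choose the question, and only the reported number depends on $p$. The rule (1) is also suited to this situation, with no symmetry among the states.

A *question* is a pair $(a,b)$ of nonzero nonnegative vectors with disjoint supports. It asks for the odds $a\cdot p/b\cdot p$. Every nontrivial conditional probability can be asked for in this way. Fix $N$ questions in advance, and let $o_k(p)$ be the odds in the $k$th one.

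The answer is determined by a sign $\epsilon_k$ and a number $w_k>0$. If $\epsilon_k=1$, it is the upper bound $o_k(p)/w_k$. If $\epsilon_k=-1$, it is the lower bound $w_k\,o_k(p)$. The answer is true exactly when $w_k\le1$. We assume that all $\epsilon_k,w_k$ are independent, that the signs are fair, and that
$$Ew_k\ge\kappa>0,\qquad Ee^{w_k}\le3. \tag{4}$$
The laws of the $w_k$ are unknown, and may depend on $k$ and $p$. The first condition keeps the answers from being uniformly uninformative. The second holds automatically if the answers are always true.

We measure the error of a distribution $q$ on the questions asked:
$$d_k(q):=\log\frac{o_k(q)}{o_k(p)},\qquad V(q):=\sum_{k=1}^N\min(d_k(q)^2,1).$$
Let $S(q)=\sum_kw_ke^{\epsilon_kd_k(q)}$ be the cost in (1). Its infimum need not be attained, so we include approximate minimizers. Put $\Lambda=n\log(eN/n)$.

**Theorem 6.1** There are absolute constants $C,c>0$ with the following properties.

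(a) Let $N\ge n$, and let $p$ and the questions be arbitrary. In the model above, with probability at least $1-\delta$, every $q$ with $S(q)\le\inf S+1$ satisfies
$$V(q)\le C\kappa^{-2}\big(\Lambda+\log(1/\delta)\big).$$

(b) Let $n\ge5$ and $N\ge4n$. Let each $w_k$ be exponential with mean $1/2$, so that (4) holds with $\kappa=1/2$. There are questions for which every estimator $\hat p$ has $\sup_pE\,V(\hat p)\ge c\Lambda$.

The upper bound does not depend on how small the probabilities $p_i$ are. The lower bound also covers estimators that know the noise law and obey none of the principles.

*Proof of (a).* Define $g(x)=e^x-1$ on $[-1,1]$, $g(x)=-1$ below this interval, and $g(x)=e-1$ above it. With $v=\min(x^2,1)$,
$$g(x)\le e^x-1,\qquad|g(x)|\le2\sqrt v,\qquad g(x)+g(-x)\ge\tfrac23v .$$

Let $M=\lceil N/n\rceil$. Classify the distributions $q$ by the signs of all numbers $d_k(q)-j/M$, for integers $|j|\le M$. Each sign is that of a linear form in $q$, and there are $H=N(2M+1)\le5N^2/n$ forms. An arrangement of $H\ge n$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Hi\le(2eH/n)^n$ faces. So there are at most $e^{4\Lambda}$ classes, and they do not depend on the answers.

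Fix a representative $q'$ of each class, and put $\eta=3n/N\le3$. For $q$ in the class of $q'$ we have $V(q)\le V(q')+2n$ and
$$S(q)-S(p)\ge\sum_kZ_k,\qquad Z_k:=w_k\big(g(\epsilon_kd_k(q'))-\eta\big).$$
Write $v_k=\min(d_k(q')^2,1)$. Since $\kappa\le Ew_k\le\log3$,
$$EZ_k\ge\kappa v_k/3-2\eta,\qquad|Z_k|\le w_k(2\sqrt{v_k}+\eta)\le5w_k .$$

Let $\lambda=\kappa/216$. We use $e^{-y}\le1-y+\frac12y^2e^{|y|}$, together with $(2\sqrt{v_k}+\eta)^2\le8v_k+6\eta$ and $E(w_k^2e^{w_k/2})\le3Ee^{w_k}\le9$. This gives
$$Ee^{-\lambda Z_k}\le1-\lambda(\kappa v_k/3-2\eta)+\lambda^2(36v_k+27\eta)\le e^{-\lambda(\kappa v_k/6-3\eta)} .$$
By independence, Markov's inequality and a union bound, with probability at least $1-\delta$ all representatives satisfy
$$\sum_kZ_k\ \ge\ \frac\kappa6V(q')-9n-\frac{4\Lambda+\log(1/\delta)}\lambda .$$
If $S(q)\le\inf S+1$, the left side is at most 1 for the class of $q$. The claim follows because $n\le\Lambda$ and $\kappa\le\log 3$. ∎

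*Proof of (b).* Form $G=\lfloor n/5\rfloor$ disjoint groups of five states. Fix positive total probabilities for the groups and for any remaining states. Put
$$L=\lfloor N/G\rfloor\ge20,\qquad M=\lfloor\sqrt L\rfloor\ge4,\qquad m=\lfloor\log M\rfloor\ge1,$$
and let $T$ be large. Within each group, and for each $i=1,\dots,M$, ask $m$ times the question
$$a=(1,T^i,T^{2i},0,0),\qquad b=(0,0,0,1,T^{2i}).$$
This uses $GMm\le N$ questions.

Independently for each group, choose $j$ uniformly from $\{1,\dots,M\}$. Let $p$ be proportional to $(T^{2j},2T^j,1,T^{2j},1)$ on that group. The odds in question $i$ are then
$$1+\frac{2T^{i+j}}{T^{2i}+T^{2j}}.$$
They equal 2 if $i=j$, and lie in $[1,1+2/T]$ otherwise. Let all remaining questions compare the first and fourth states of a group. Their answers carry no information about the indices $j$.

The Kullback–Leibler divergence of one answer at odds $o$ from one answer at odds 1 is $(o+1/o-2)/2$. For large $T$, the answers in a group therefore have divergence at most $m/3$ from the law with all odds equal to 1. Hence their mutual information with $j$ is at most $m/3$. The other groups add nothing, by independence. By Fano's inequality, any guess at $j$ is wrong with probability at least
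$$1-\frac{m/3+\log2}{\log M}\ge\frac16 .$$

On the log-odds vectors of one group, use the metric $\big(\sum_k\min((x_k-y_k)^2,1)\big)^{1/2}$. For large $T$, distinct values of $j$ give vectors at squared distance at least $m/2$. Guess the $j$ whose vector is nearest to that of $\hat p$. Whenever this guess is wrong, the group contributes at least $m/8$ to $V(\hat p)$. So the average of $EV(\hat p)$ over our random $p$ is at least $Gm/48$.

Finally, $G\ge n/9$. Also $M^3\ge L\ge4N/n$, so $m\ge\frac16\log(eN/n)$. ∎

## 7 Conclusion

Within the six principles, Jaeger's question has a definite answer. A constraint can enter only through its violation ratio. Convergence under all symmetric mechanisms is impossible, and convergence under bounded errors forces an increasing convex penalty. Among the resulting rules, the plain sum of ratios converges under the largest class of symmetric mechanisms. It is singled out by this property together with caution invariance, and also by conceding least to a lone dissenting report. In the elicitation model of Section 6 it attains the optimal worst-case rate.

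These conclusions are relative to the principles. A rule that gives up representation independence, as $\mathit{sel}_{ml}$ does, can tolerate heavier errors. We have also left computation aside. The cost in (1) is a sum of linear fractional functions and is in general not convex, and we have not given an efficient method for minimizing it.
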